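# Pairwise-Independent Rollouts Without Alignment: Sharp Guarantees for Prefix Trees and Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

A group of $G$ on-policy rollouts keeps the raw RLOO gradient unbiased whenever every two members are independent. HO-RLOO uses this freedom to reach coverage $\kappa_G=1-1/G+1/G^2$ in a scalar model whose success set coincides with one sampling stratum. We remove the alignment assumption. For every autoregressive policy with finite vocabulary and horizon, we give an online pairwise-independent sampler that, with probability at least $1-1/G$, visits all prefixes their expected numbers of times, rounded up or down. Each prefix receives at least $\kappa_G$ times the coverage that any on-policy sampler could give it. Both constants are optimal in the worst case. More generally, for every rank-$G$ matroid and every point $x$ of its base polytope, $G$ pairwise-independent samples from $x/G$ can form a basis with probability at least $1-1/G$. Among families of $G$-element sets, only matroid bases admit any uniform positive guarantee through an on-policy branch. We also prove that tokenwise samplers and, for large $G$, policy-independent arithmetic codes cannot match our prefix guarantee. All results assume exact arithmetic and ideal randomness.

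## 1 Introduction

RLOO learns from reward differences within a group of responses (Ahmadian et al., 2024). Coordinating the responses makes it more likely that one of them succeeds, but it usually biases the leave-one-out baseline (Li et al., 2026). Pairwise independence prevents this bias. We ask how much exploration must be given up in exchange.

HO-RLOO (Anonymous, 2027) answers this in one special case. It puts the $G$ rollouts in distinct strata with probability $1-1/G$ and in a common stratum otherwise. If the success set is exactly one stratum, the probability of at least one success, called *coverage*, is

$$\kappa_G=1-\frac1G+\frac1{G^2}.$$

This is the maximum under pairwise independence. In a language model, however, prefixes have arbitrary probabilities and straddle stratum boundaries. The difference matters: on a long response of probability $1/G$, the advantage of HO-RLOO over iid sampling can vanish (Proposition 7).

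We show that the aligned value is attainable for all prefixes of every policy at once. A coordinated design has fewer coincidences than iid sampling, and a matrix records the shortfall. If this matrix is *completely positive*, a second branch of probability $1/G$ restores every pair law exactly. The task is therefore to find well-spread designs whose shortfall is completely positive.

Section 3 gives this reduction. Section 4 constructs such designs for all matroids and integer polymatroids, proves a converse, and gives an explicit decoder for prefix trees. Section 5 derives the sharp price of pairwise independence for a class of diversity objectives and extends the scalar variance formula to unaligned prefixes. Section 6 proves limits for other samplers and for general rewards.

## 2 Related Work

**Coordinated rollouts.** Arithmetic Sampling (Vilnis et al., 2023) and QuasiMoTTo (Li et al., 2026) spread code points while preserving marginals. Their lattice and stratified samplers change pair laws. CARMS corrects such changes by reweighting pairs (Dimitriev & Zhou, 2021), which requires a support condition that lattice sampling violates (Li et al., 2026). The closest work is HO-RLOO. We take from it the pairwise constraint, the two branch weights, and the scalar model. Its shared branch is the case of Lemma 1 with disjoint, equally likely strata.

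**Dependent rounding.** Our balanced branch on a tree is known. It is pivotal sampling (Deville & Tillé, 1998; Srinivasan, 2001) along a hierarchy (Cohen et al., 2011), run from the root as in Crisan & Lyons (2002). Brändén & Jonasson (2012) establish strong negative dependence for pivotal sampling. Our new ingredient on trees is the branch that makes it exactly pairwise independent.

For matroids, swap rounding gives bases with prescribed mean $x$ and nonpositive covariances (Chekuri et al., 2010). Log-concavity gives a different distribution, with covariance at most $\operatorname{diag}(x)$ (Anari et al., 2018; Brändén & Huh, 2020). Thus $\operatorname{diag}(x)-\operatorname{Cov}$ can be made entrywise nonnegative, or positive semidefinite. Theorem 2 makes it completely positive, which implies both properties for one distribution. The proof combines log-concavity with the familiar rounding step of moving to a face of the polytope.

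**The price of pairwise independence.** Ramachandra & Natarajan (2022) give tight union bounds for pairwise-independent events. For monotone submodular functions of pairwise-independent *inclusion indicators*, the worst-case correlation gap tends to $e/(e-1)$ (Ramachandra, 2026). Our variables are instead the $G$ categorical *draws*. For the utilities of Corollary 5, the loss tends to zero as $G$ grows.

## 3 The Covariance Deficit

Fix a prompt, a finite response set $\Omega$, a policy law $p$, and $G\ge2$. A group $(\tau_1,\dots,\tau_G)$ is *on-policy* if each member has law $p$. Let $\mathcal Q_2(p)$ be the set of group laws under which each pair has law $p\otimes p$. These laws leave raw RLOO unbiased (Anonymous, 2027, Theorem 3).

Write $N_y$ for the number of members equal to $y$, and $N_A=\sum_{y\in A}N_y$. We identify a prefix with the set of responses extending it. Every on-policy group satisfies $\mathbb P(N_A>0)\le\min\{1,Gp(A)\}$. Under $\mathcal Q_2(p)$, taking expectations in $\mathbf 1\{N_A>0\}\le N_A-N_A(N_A-1)/G$ gives the known bound

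$$\mathbb P(N_A>0)\le Gp(A)-(G-1)p(A)^2. \tag{1}$$

Its right side equals $\kappa_G$ at $p(A)=1/G$.

**Designs and deficits.** A *design* is a random vector $N\in\mathbb Z_{\ge0}^\Omega$ with constant coordinate sum. If its mean is $x$, its *deficit* is

$$D=\operatorname{diag}(x)-\operatorname{Cov}(N)=xx^\top-\mathbb E\big[NN^\top-\operatorname{diag}(N)\big]. \tag{2}$$

The constant sum gives $D\mathbf 1=x$. A matrix is *completely positive* if it is a finite sum of matrices $ww^\top$ with $w\ge0$.

**Lemma 1 (Completion).** *Suppose a design has mean $Gp$ and completely positive deficit $D$. Then $D=G\,\mathbb E[\nu\nu^\top]$ for some random probability vector $\nu$. For any such $\nu$, the following mixture belongs to $\mathcal Q_2(p)$, and both of its branches are on-policy.*

- *With probability $1-1/G$, draw $N$ and list its responses in uniformly random order.*
- *With probability $1/G$, draw $\nu$ and then draw $G$ independent responses from $\nu$.*

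We call these the *balanced* and *repair* branches. All proofs are in Appendix A.

## 4 Constructing Balanced Pairwise-Independent Groups

### 4.1 Matroid constraints

A nonempty set $S\subseteq\mathbb Z_{\ge0}^\Omega$ with constant coordinate sum is *M-convex* if it has the following exchange property. Whenever $\alpha,\beta\in S$ and $\alpha_i>\beta_i$, there is a $j$ with $\alpha_j<\beta_j$ and $\alpha-e_i+e_j\in S$. The M-convex sets of zero-one vectors are exactly the families of matroid bases.

**Theorem 2 (Completely positive rounding).** *Let $S$ be M-convex with coordinate sum $G$, and let $x\in\operatorname{conv}S$. Some design supported on $S$ has mean $x$ and completely positive deficit. Consequently, some law in $\mathcal Q_2(x/G)$ has $\mathbb P(N\in S)\ge1-1/G$.*

For example, take a connected graph on $G+1$ vertices and any point $x$ of its spanning-tree polytope. Then $G$ pairwise-independent edges, each with law $x/G$, can form a spanning tree with probability at least $1-1/G$.

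**A converse.** Let $S$ be any nonempty family of $G$-element sets, identified with their indicator vectors. For $x\in\operatorname{conv}S$, consider mixtures

$$\lambda Q_0+(1-\lambda)Q_1\in\mathcal Q_2(x/G),$$

where $Q_0$ is on-policy with $N\in S$ almost surely and $Q_1$ is arbitrary. Let $\lambda(S)$ be the infimum over $x$ of the largest feasible $\lambda$.

**Theorem 3 (Matroid dichotomy).** *If $S$ is the family of bases of a matroid, then $\lambda(S)=1-1/G$. Otherwise $\lambda(S)=0$. Moreover, when $x$ is a vertex of $\operatorname{conv}S$, every law in $\mathcal Q_2(x/G)$ has $\mathbb P(N\in S)\le1-1/G$.*

### 4.2 Autoregressive decoding

The proof of Theorem 2 works with the whole response set. For prefix constraints, both branches can instead be generated token by token.

**Local quantities.** Expand each next-token choice into a fixed balanced binary tree over the vocabulary. This gives a finite binary tree whose nodes include all prefixes and whose leaves are the complete responses. For each node $h$, write

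$$Gp(h)=k_h+z_h,\qquad k_h\in\mathbb Z_{\ge0},\quad 0\le z_h<1.$$

An internal node with children $h0,h1$ has *carry* $c_h=z_{h0}+z_{h1}-z_h\in\{0,1\}$. Hence $k_h=k_{h0}+k_{h1}+c_h$. Define a probability vector on the two children by

$$m_h=\begin{cases}(z_{h0},\,z_{h1})/z_h,&c_h=0,\\[2pt] (1-z_{h0},\,1-z_{h1})/(1-z_h),&c_h=1.\end{cases} \tag{3}$$

If $c_h=z_h=0$, take $m_h=(1/2,1/2)$.

The repair branch uses a random version $W_h$ of $m_h$. With probability

$$q_h=\frac{2c_hz_h}{1+z_h^2}, \tag{4}$$

draw $J\sim m_h$ and set $W_h=e_J$. Otherwise set $W_h=m_h$. Let $\widetilde W_h$ be $W_h$ with its two coordinates exchanged. All draws at different nodes are independent.

**Algorithm 1: One prefix-balanced group**

*With probability $1-1/G$, run the balanced branch.*

1. Shuffle the $G$ rollouts uniformly, place them at the root, and set $B_{\rm root}=0$.
2. At an occupied internal node $h$, which holds $k_h+B_h$ rollouts, draw $J\sim m_h$. Set $B_{hJ}=B_h$ and $B_{h(1-J)}=c_h$.
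3. Send the first $k_{h0}+B_{h0}$ rollouts to $h0$ and the rest to $h1$. Repeat until all reach leaves.

*Otherwise, run the repair branch.*

1. Move all rollouts together from the root. At an internal node $h$, go to $hj$ with probability $k_{hj}/k_h$, or stop with probability $c_h/k_h$. If a leaf is reached, return $G$ copies of it.
2. At the stopping node $o$, draw $W_o$. Each rollout independently chooses a child using $\widetilde W_o$.
3. At each later occupied internal node $h$, draw $W_h$ once. Each rollout there independently chooses a child using $W_h$.

**Theorem 4 (All prefixes at once).** *For every autoregressive policy with finite vocabulary and horizon, Algorithm 1 produces a law in $\mathcal Q_2(p)$ with the following properties.*

*(a) With probability at least $1-1/G$, we have $N_h\in\{\lfloor Gp(h)\rfloor,\lceil Gp(h)\rceil\}$ simultaneously for all prefixes $h$.*

*(b) Every prefix satisfies $\mathbb P(N_h>0)\ge\kappa_G\min\{1,Gp(h)\}$.*

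*(c) Every set $A\subseteq\Omega$ satisfies $\mathbb P(N_A>0)\ge\kappa_G\big[1-(1-p(A))^G\big]$.*

*No pairwise-independent sampler improves the constant in (a) or (b) for all policies.*

Complete responses count as prefixes. Part (b) compares one reward-blind sampler with the best on-policy sampler chosen separately for each prefix. Part (c) limits the possible loss against iid sampling for an arbitrary binary reward.

**Cost and scope.** The algorithm evaluates the policy once per distinct prefix that the group occupies, with no lookahead. For vocabulary $\mathcal V$, the extra work per position is $O(G|\mathcal V|)$ arithmetic operations. Once a rollout reaches a node with $Gp(h)<1$, no carries remain and (3) is the policy's own conditional law. The rest of that rollout is ordinary independent decoding.

## 5 Group Utility and Gradient Variance

**Diversity objectives.** A function $u:\mathbb Z_{\ge0}^\Omega\to[0,\infty)$ is *M-concave on groups* if the following holds for count vectors $\alpha,\beta$ of sum $G$. Whenever $\alpha_i>\beta_i$, there is a $j$ with $\alpha_j<\beta_j$ and

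$$u(\alpha)+u(\beta)\le u(\alpha-e_i+e_j)+u(\beta+e_i-e_j). \tag{5}$$

Standard examples are laminar concave functions and matroid ranks (Murota, 2003). They include the number of distinct final answers, nonnegatively weighted counts of visited prefixes, and the dimension spanned by the sampled score vectors.

**Corollary 5 (Sharp price of pairwise independence).** *Let $u$ be nonnegative, nondecreasing, subadditive, and M-concave on groups. For every $p$,*

$$\max_{Q\in\mathcal Q_2(p)}\mathbb E_Q\,u(N)\ \ge\ \kappa_G\max_{Q\text{ on-policy}}\mathbb E_Q\,u(N).$$

*For every $G\ge2$, the constant is best possible over this class.*

**The scalar model without alignment.** Let the reward $R$ indicate a prefix $h$, and let $\rho=p(h)$. Use the logit score $s=R-\rho$ of the HO-RLOO scalar model. Raw RLOO is then

$$\widehat g=\frac{N_h(G-N_h)}{G(G-1)},$$

with mean $v=\rho(1-\rho)$ under $\mathcal Q_2(p)$.

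**Corollary 6 (Unaligned scalar variance).** *In this model, for every prefix $h$, Algorithm 1 satisfies*

$$\operatorname{Var}(\widehat g)\le\frac{v^2}{G-1}+\frac{5z_h(1-z_h)}{4G^2},$$

*with equality when $G\rho$ is an integer.*

The first term is the aligned variance in Anonymous (2027, Theorem 2). Arbitrary position, depth, and probability therefore add at most $5/(16G^2)$. As in the aligned model, iid sampling can have lower variance when $\rho$ is near $1/2$.

## 6 Limits of Other Designs

Call a sampler *tokenwise* if, conditional on the whole group's past, the next tokens are pairwise independent with their policy laws. This includes HO-RLOO with any number of strata. A *fixed-code* sampler draws pairwise-independent uniform points from a law that does not depend on the policy. It then applies arithmetic decoding in a fixed vocabulary order. Let $\iota_G=1-(1-1/G)^G$ be the iid coverage of a set of probability $1/G$.

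**Proposition 7 (Three obstructions).**

*(a) For each horizon $H$, some policy has a response of probability $1/G$ that every tokenwise sampler covers with probability at most $\iota_G+2G^2(\ln G)^2/H$.*

*(b) For each fixed-code sampler, some one-token policy has a response of probability $1/G$ with coverage at most $7G/(8(G-1))$.*

*(c) For each $\delta>0$, there is a two-token policy and a family of reward sets, each of probability $1/G$, with the following properties. One on-policy sampler covers every set with certainty. Every law in $\mathcal Q_2(p)$ covers some set with probability at most $\iota_G+\delta$.*

Parts (a) and (b) explain why Algorithm 1 carries state between tokens and adapts to the policy's probabilities. Part (c) shows that, for $G\ge3$, Theorem 4(b) cannot extend from prefixes to all reward sets.

**Table 1: Worst-case coverage of a prefix of probability $1/16$, with $G=16$.** Entries are infima over policies, horizons, and such prefixes, rounded to three decimals.

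| Sampler | Coverage |
|---|---|
| iid | 0.644 |
| HO-RLOO, or any tokenwise sampler | at most 0.644 |
| Any fixed-code sampler | at most 0.933 |
| Algorithm 1 | 0.941 |
| Any pairwise-independent sampler | at most 0.941 |

## 7 Conclusion

For matroid constraints and prefix balance, exact pairwise independence costs at most one group in $G$, and this is sharp in the worst case. The aligned coverage ratio of HO-RLOO is therefore available for all prefixes of any finite policy through an online decoder. We do not claim a polynomial-time implementation for general matroids, a variance reduction for general vector scores, or an effect on benchmark accuracy.

## Reproducibility Statement

Appendix A proves every result and states the external theorems it uses. The proof of Theorem 4 uses none. Table 1 evaluates the proved formulas; no training experiments were run.

## A Complete Proofs

We first prove the completion lemma and the matroid results. We then factor the deficit of the tree design directly, and finish with the consequences and obstructions.

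### A.1 Completion

Write $D=\sum_kw_kw_k^\top$ with nonzero $w_k\ge0$. Since

$$\sum_k\|w_k\|_1^2=\mathbf 1^\top D\mathbf 1=G,$$

we can set $\nu=w_k/\|w_k\|_1$ with probability $\|w_k\|_1^2/G$. Then $D=G\,\mathbb E[\nu\nu^\top]$. Any random probability vector satisfying this identity has $\mathbb E\nu=D\mathbf 1/G=p$. Both branches are therefore on-policy.

By (2), two fixed members of the balanced branch have joint probability matrix $(xx^\top-D)/(G(G-1))$, where $x=Gp$. In the repair branch this matrix is $D/G$. The mixture has

$$\frac{G-1}{G}\cdot\frac{xx^\top-D}{G(G-1)}+\frac1G\cdot\frac DG=pp^\top.$$

This proves Lemma 1. ∎

### A.2 Completely positive rounding

We use two published facts.

**Fact 1** (Murota, 2003, Chapter 4). Let $f$ be an integer-valued submodular function on subsets of $\Omega$ with $f(\varnothing)=0$, and define

$$P(f)=\{y\in\mathbb R^\Omega:\ y(A)\le f(A)\text{ for all }A,\quad y(\Omega)=f(\Omega)\}.$$

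Then $P(f)$ is the convex hull of its integer points. The M-convex subsets of $\mathbb Z_{\ge0}^\Omega$ are exactly the sets of integer points of those $P(f)$ that lie in the nonnegative orthant.

**Fact 2** (Brändén & Huh, 2020, Theorems 2.30 and 3.10). If $S$ is M-convex, then $\sum_{\alpha\in S}w^\alpha/\alpha!$ is log-concave on the positive orthant. Here $w^\alpha=\prod_iw_i^{\alpha_i}$ and $\alpha!=\prod_i\alpha_i!$.

We prove the following statement by induction on $|\Omega|$. If $P(f)$ lies in the nonnegative orthant and $x\in P(f)$, then some design on the set $S$ of its integer points has mean $x$ and completely positive deficit. The sum $r=f(\Omega)$ may be any nonnegative integer. If $|\Omega|=1$, the design is constant and its deficit is $r\ge0$. Assume now that $|\Omega|\ge2$.

**Case 1: some nonempty proper set $A$ has $x(A)=f(A)$.** Let $f_1$ be the restriction of $f$ to subsets of $A$. For $T\subseteq\Omega\setminus A$, let $f_2(T)=f(T\cup A)-f(A)$. Both functions are integer-valued and submodular, and the two parts of $x$ lie in $P(f_1)$ and $P(f_2)$.

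For $y\in P(f_1)\times P(f_2)$ and $T\subseteq\Omega$,

$$y(T)\le f(T\cap A)+f(T\cup A)-f(A)\le f(T),$$

and $y(\Omega)=r$. The product thus lies in $P(f)$, so both factors lie in nonnegative orthants. Apply the induction hypothesis to each factor and sample the two designs independently. The resulting deficit is block diagonal with completely positive blocks, so it is completely positive.

**Case 2: there is no such set.** Then $x$ is interior to $P(f)$ relative to the hyperplane $y(\Omega)=r$. In particular, $r>0$.

*A positive semidefinite deficit.* On the subspace $\mathbf 1^\perp$, consider

$$\theta\longmapsto\log\sum_{\alpha\in S}\frac{e^{\theta\cdot(\alpha-x)}}{\alpha!}.$$

Because $x$ is interior, this function tends to infinity with $\|\theta\|$, so it has a minimizer $\theta$. Its gradient lies in $\mathbf 1^\perp$ and therefore vanishes there. Hence the design $N^0$ with $\mathbb P(N^0=\alpha)\propto e^{\theta\cdot\alpha}/\alpha!$ has mean $x$.

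Let $D_0$ be its deficit. By Fact 2 and a rescaling of variables, $\log\mathbb E[w^{N^0}]$ is concave in $w>0$. By (2), its Hessian at $w=\mathbf 1$ is $-D_0$. Thus $D_0\succeq0$.

We have $D_0\mathbf 1=x$ and $\mathbf 1^\top D_0\mathbf 1=r$. Cauchy–Schwarz for the form $D_0$ gives $(\xi\cdot x)^2\le r\,\xi^\top D_0\xi$ for every $\xi$. So $D_0-xx^\top/r$ is positive semidefinite, and it annihilates $\mathbf 1$. The spectral theorem gives

$$D_0=\frac{xx^\top}{r}+\sum_{k=1}^nv_kv_k^\top,\qquad v_k\ne0,\quad v_k\perp\mathbf 1, \tag{6}$$

where the sum may be empty. The first term is completely positive. We cancel the others by mixing in designs from the boundary.

*Cancellation.* Let $a_k,b_k>0$ be the largest numbers for which $x+a_kv_k$ and $x-b_kv_k$ lie in $P(f)$. Let $Y_k$ take these two values with probabilities $b_k/(a_k+b_k)$ and $a_k/(a_k+b_k)$, respectively. Then

$$\mathbb EY_k=x,\qquad\operatorname{Cov}(Y_k)=a_kb_k\,v_kv_k^\top.$$

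By maximality, each value $y$ of $Y_k$ falls under Case 1. It therefore has a design with mean $y$ and completely positive deficit $D(y)$. Let $N^k$ be obtained by drawing $Y_k$ and then sampling the corresponding design. It has mean $x$. By the law of total covariance, its deficit is

$$D_k=\mathbb E\,D(Y_k)-a_kb_k\,v_kv_k^\top. \tag{7}$$

Mix $N^0,\dots,N^n$ with weights

$$t_0=\Big(1+\sum_{k=1}^n\frac1{a_kb_k}\Big)^{-1},\qquad t_k=\frac{t_0}{a_kb_k}.$$

All components have mean $x$, so their deficits average. By (6) and (7), the deficit of the mixture is

$$\sum_{k=0}^nt_kD_k=t_0\frac{xx^\top}{r}+\sum_{k=1}^nt_k\,\mathbb E\,D(Y_k).$$

This is completely positive, which completes the induction. Lemma 1 gives the last assertion of Theorem 2. ∎

### A.3 The matroid dichotomy

At a vertex $x=\mathbf 1_B$, the law $x/G$ is uniform on $G$ responses. Pairwise independence gives $\mathbb P(\tau_1=\tau_2)=1/G$, and this event excludes $N\in S$. This proves the last assertion of Theorem 3 and the bound $\lambda(S)\le1-1/G$. For matroids, Theorem 2 and Lemma 1 give equality.

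Gelfand et al. (1987) show that a family of equal-size sets consists of the bases of a matroid if and only if every edge of its polytope is parallel to some $e_i-e_j$. If $S$ is not such a family, some edge therefore joins $\mathbf 1_B$ to $\mathbf 1_{B'}$ with $|B'\setminus B|\ge2$.

Take $x=(1-t)\mathbf 1_B+t\mathbf 1_{B'}$ with $0<t<1$. An edge is a face, and its only zero-one points are its endpoints. Any design on $S$ with mean $x$ must thus select $B'$ with probability $t$. For distinct $y,y'\in B'\setminus B$, a feasible mixture satisfies

$$\lambda t\le\mathbb E[N_yN_{y'}]=G(G-1)(t/G)^2\le t^2.$$

Letting $t\to0$ proves $\lambda(S)=0$. ∎

### A.4 The pair law of Algorithm 1

For the analysis, run the local draws at all nodes, including unoccupied ones. This does not change the output.

**The balanced branch.** At each internal node, $B_{h0}+B_{h1}=B_h+c_h$. Hence $N_h=k_h+B_h$ at every node, with $B_h\in\{0,1\}$. Equation (3) and the update rule give, for $j\in\{0,1\}$,

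$$z_{hj}=m_{h,j}z_h+(1-m_{h,j})c_h,\qquad \mathbb E[B_{hj}\mid B_h]=m_{h,j}B_h+(1-m_{h,j})c_h. \tag{8}$$

Induction from the root shows that $\mathbb EB_h=z_h$. So $N_h$ has mean $Gp(h)$ and almost surely equals its floor or ceiling. This proves Theorem 4(a).

**The repair branch.** Define a random probability vector $\mu_h$ on the leaves below $h$. At a leaf it is the point mass, and at an internal node it is

$$\mu_h=(W_{h,0}\,\mu_{h0},\ W_{h,1}\,\mu_{h1}).$$

Its mean satisfies $\bar\mu_h=(m_{h,0}\bar\mu_{h0},\,m_{h,1}\bar\mu_{h1})$.

Let $O_h$ be the multiset of nodes in the subtree of $h$ that contains each node with carry one once and each leaf $y$ exactly $k_y$ times. Then $|O_h|=k_h$. For a leaf $o$, put $\nu_o=\mu_o$. For a node $o$ with carry one, put

$$\nu_o=(\widetilde W_{o,0}\,\mu_{o0},\ \widetilde W_{o,1}\,\mu_{o1}).$$

Extend these vectors by zeros when needed.

The joint descent reaches $h$ with probability $k_h/G$, so it ends at a uniform element $o$ of $O_{\rm root}$. Given $o$ and all the $W_h$, the responses are iid from $\nu_o$. By Lemma 1, it suffices to show that the balanced design has deficit $\sum_{o\in O_{\rm root}}\mathbb E[\nu_o\nu_o^\top]$.

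**Factoring the deficit.** Let $N^h$ be the vector of balanced leaf counts below $h$. Put $x^h=\mathbb EN^h$ and $D_h=\operatorname{diag}(x^h)-\operatorname{Cov}(N^h)$. We prove by induction from the leaves that

$$\mathbb E[N^h\mid B_h]=x^h+(B_h-z_h)\bar\mu_h, \tag{9}$$

$$D_h=z_h^2\,\mathbb E[\mu_h\mu_h^\top]+\sum_{o\in O_h}\mathbb E[\nu_o\nu_o^\top]. \tag{10}$$

At a leaf, (9) is immediate, and $D_h=k_h+z_h-z_h(1-z_h)=z_h^2+k_h$.

At an internal node, $N^{hj}$ depends only on $B_{hj}$ and on fresh draws in the subtree of $hj$. By (8),

$$\mathbb E[B_{hj}-z_{hj}\mid B_h]=m_{h,j}(B_h-z_h),$$

so (9) passes from the children to $h$.

The two subtrees are independent given $(B_{h0},B_{h1})$. By (9) for the children, the off-diagonal block of $D_h$ is $\gamma\,\bar\mu_{h0}\bar\mu_{h1}^\top$, where $\gamma=-\operatorname{Cov}(B_{h0},B_{h1})$. The diagonal blocks are $D_{h0}$ and $D_{h1}$. Substitute (10) for these two blocks. Since $W_h,\mu_{h0},\mu_{h1}$ are independent, (10) at $h$ follows from the identity

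$$z_h^2\,\mathbb E[W_hW_h^\top]+c_h\,\mathbb E[\widetilde W_h\widetilde W_h^\top]=\begin{pmatrix}z_{h0}^2&\gamma\\ \gamma&z_{h1}^2\end{pmatrix}. \tag{11}$$

If $c_h=0$, then $B_{h0}B_{h1}=0$, so $\gamma=z_{h0}z_{h1}$. Also $z_hW_h=(z_{h0},z_{h1})$, which proves (11).

If $c_h=1$, write $z=z_h$, $q=q_h$, and $m_h=(a,b)$. By (8), $z_{h0}=b+az$ and $z_{h1}=a+bz$. Now $B_{h0}B_{h1}=B_h$, so

$$\gamma=z_{h0}z_{h1}-z=(1-z_{h0})(1-z_{h1})=ab(1-z)^2.$$

Moreover,

$$\mathbb E[W_hW_h^\top]=\begin{pmatrix}a^2+qab&(1-q)ab\\(1-q)ab&b^2+qab\end{pmatrix}.$$

By (4), $(1+z^2)q=2z$. The off-diagonal entry on the left of (11) is therefore

$$(1+z^2)(1-q)ab=(1-z)^2ab=\gamma.$$

Its first diagonal entry is

$$z^2a^2+b^2+(1+z^2)qab=(b+az)^2=z_{h0}^2,$$

and the second follows by symmetry. This proves (11), and hence (10). Since $z_{\rm root}=0$, Algorithm 1 has a law in $\mathcal Q_2(p)$. ∎

### A.5 Coverage of Algorithm 1

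The repair branch is on-policy, so its first member alone covers any set $A$ with probability $p(A)$.

**Prefixes.** In the balanced branch, $N_h$ is an unbiased rounding of $Gp(h)$ to an adjacent integer. Its coverage is $\min\{1,Gp(h)\}$. For the mixture,

$$\mathbb P(N_h>0)\ge\Big(1-\frac1G\Big)\min\{1,Gp(h)\}+\frac{p(h)}G\ge\kappa_G\min\{1,Gp(h)\}.$$

This is Theorem 4(b).

**Arbitrary sets.** We show that the balanced branch satisfies

$$\mathbb E[w^N]\le(p\cdot w)^G\qquad\text{for all }w>0. \tag{12}$$

Inequalities of this form are standard for strongly Rayleigh designs; we include a direct proof.

Start the balanced recursion at $h$ with $B_h=\beta\in\{0,1\}$. We claim that the generating function of $N^h$ is $\Pi_hu_h^{\beta}$, where $u_h>0$ and $\Pi_h$ is a product of $k_h$ positive factors. We also claim that the sum $\Sigma_h$ of these factors satisfies

$$\Sigma_h+z_hu_h\le\sum_{y\in h}Gp(y)w_y. \tag{13}$$

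At a leaf $y$, take $u_y$ and all $k_y$ factors equal to $w_y$. At an internal node, keep the factors of both children and write $m_h=(a,b)$.

- If $c_h=0$, the update rule gives $u_h=au_{h0}+bu_{h1}$. Then $z_hu_h=z_{h0}u_{h0}+z_{h1}u_{h1}$.
- If $c_h=1$, the update rule adds the factor $t=bu_{h0}+au_{h1}$ and gives $u_h=u_{h0}u_{h1}/t$. This is a weighted harmonic mean, so $u_h\le au_{h0}+bu_{h1}$. By (8), $t+z_hu_h\le z_{h0}u_{h0}+z_{h1}u_{h1}$.

In both cases (13) passes to $h$. At the root there are $G$ factors with sum at most $G\,p\cdot w$. The AM–GM inequality proves (12).

Letting $w\to\mathbf 1_{\Omega\setminus A}$ shows that the balanced branch has coverage at least $C=1-(1-p(A))^G$. Since $p(A)\ge C/G$, the mixture has coverage at least $(1-1/G)C+C/G^2=\kappa_GC$. This is Theorem 4(c).

**Sharpness.** Take the uniform policy on $G$ one-token responses. The event $\tau_1=\tau_2$ has probability $1/G$ and violates the balance in (a). Equation (1) bounds the coverage in (b) by $\kappa_G$. ∎

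### A.6 Utilities and variance

**Proof of Corollary 5.** Put $x=Gp$. The best on-policy value $U$ is the value of the linear program

$$\max\Big\{\sum_\alpha t_\alpha u(\alpha):\ t\ge0,\ \sum_\alpha t_\alpha\alpha=x\Big\},$$

where $\alpha$ ranges over count vectors of sum $G$. The constraint forces $\sum_\alpha t_\alpha=1$. By duality, some vector $\ell$ satisfies $\ell\cdot\alpha\ge u(\alpha)$ for all such $\alpha$ and $\ell\cdot x=U$.

Let $S=\{\alpha:u(\alpha)=\ell\cdot\alpha\}$. Complementary slackness gives $x\in\operatorname{conv}S$. For $\alpha,\beta\in S$, the left side of (5) equals $\ell\cdot(\alpha+\beta)$, and the right side is at most this value. Both exchanged vectors therefore belong to $S$, so $S$ is M-convex.

Apply Theorem 2 and Lemma 1. The balanced branch has expected utility $\ell\cdot x=U$. By monotonicity, the repair branch has expected utility at least $\mathbb E_{\tau\sim p}\,u(e_\tau)$. By subadditivity, this is at least $U/G$. The mixture thus achieves at least $\kappa_GU$.

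For sharpness, take $p$ uniform on $G$ responses and $u(N)=\min\{N_y,1\}$ for one of them. This function is separable concave and meets the hypotheses. Here $U=1$, while (1) gives the upper bound $\kappa_G$. ∎

**Proof of Corollary 6.** Put $\omega=z_h(1-z_h)$. In the balanced branch, $N_h$ has mean $G\rho$ and variance $\omega$. The mean of $\widehat g$ in that branch is therefore

$$\frac{G^2v-\omega}{G(G-1)}\in\Big[0,\frac{Gv}{G-1}\Big].$$

If $\omega>0$, its two values in that branch differ by $|G-2k_h-1|/(G(G-1))\le1/G$. Its variance in that branch is thus at most $\omega/G^2$.

The overall mean is $v$, so the mean in the repair branch is $\omega/G$. We always have $0\le\widehat g\le G/(4(G-1))$. With $\lambda=1-1/G$, these facts give

$$\mathbb E\widehat g^2\le\frac{Gv^2}{G-1}+\frac{\omega}{G^2}\Big(\lambda+\frac1{4\lambda}\Big).$$

The last factor is at most $5/4$ for $\lambda\in[1/2,1]$. Subtracting $v^2$ proves the bound. When $\omega=0$, the estimator equals $Gv/(G-1)$ in the balanced branch and zero in the repair branch, which gives equality. ∎

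### A.7 The three obstructions

**(a) Tokenwise samplers.** We use a Lindeberg-type replacement argument. Let the policy emit $H$ independent bits, each equal to one with probability $1-\epsilon=G^{-1/H}$. Then $\epsilon\le(\ln G)/H$, and the all-ones response has probability $1/G$.

Condition on a past in which $k$ rollouts have emitted only ones. Let $L$ of them emit zero next. Under any tokenwise sampler, including iid sampling,

$$\mathbb EL=k\epsilon,\qquad\mathbb E[L(L-1)]=k(k-1)\epsilon^2.$$

For any function $\phi$ with values in $[0,1]$,

$$\big|\phi(L)-\phi(0)-L(\phi(1)-\phi(0))\big|\le L(L-1).$$

Indeed, the left side vanishes for $L\le1$ and is at most $L$ otherwise. Thus $\mathbb E\phi(L)$ differs from its iid value by at most $2G^2\epsilon^2$.

Take $\phi(L)$ to be the coverage obtained by continuing the $k-L$ surviving rollouts independently. Replace the sampler's steps by iid steps one at a time, starting from the last. The total change in coverage is at most $2G^2H\epsilon^2\le2G^2(\ln G)^2/H$.

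**(b) Fixed-code samplers.** We adapt the gap-density argument for Poisson pair correlations due to Aistleitner, Blomer, and Radziwiłł, as described by Altman & Chase (2022).

View the code points $U_i$ on the unit circle; they are almost surely distinct. Let $d_i$ be the distance from $U_i$ to the next point, and put $\Gamma=Gd_I$ for an independent uniform index $I$. Then $\mathbb E\Gamma=1$.

Each $d_i$ is one of the $G-1$ differences $U_j-U_i \bmod 1$, and each difference is uniform. A union bound gives $\mathbb P(|\Gamma-1|\le t)\le2t$. Hence $\mathbb E|\Gamma-1|\ge1/4$, and

$$\mathbb E\min\{\Gamma,1\}=1-\tfrac12\mathbb E|\Gamma-1|\le\tfrac78.$$

The set of $a$ for which the arc $[a,a+1/G)$ contains a code point has length $\sum_i\min\{d_i,1/G\}$. Its expected length is $\mathbb E\min\{\Gamma,1\}$. Some $a\in(0,1-1/G)$ therefore gives an interval that is hit with probability at most $(7/8)/(1-1/G)$. Take the policy with token probabilities $(a,\,1/G,\,1-a-1/G)$ and reward the middle token.

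**(c) General rewards.** Let $p$ be uniform on $[K]\times[G]$. For each map $\sigma:[K]\to[G]$, put $A_\sigma=\{(j,\sigma(j)):j\in[K]\}$. Each of these sets has probability $1/G$.

Choose a uniform first token $j$ and list its $G$ continuations in random order. This sampler is on-policy and covers every $A_\sigma$.

Under any law in $\mathcal Q_2(p)$, the first tokens are all distinct except with probability at most $\binom G2/K$. For a group with distinct first tokens, a uniformly random $\sigma$ is covered with probability exactly $\iota_G$. Averaging over $\sigma$ shows that some $A_\sigma$ has coverage at most $\iota_G+\binom G2/K$. Taking $K\ge\binom G2/\delta$ completes the proof of Proposition 7. ∎
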